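# Dual Runge-Kutta-Type Methods for Nonlinear Ill-Posed Problems: Optimal Rates on Source Sets without a Stopping Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct Runge-Kutta-type iterations for nonlinear ill-posed problems which converge even for noisy data. The Fréchet derivative is assumed to be Lipschitz continuous with constant $L$ on a sufficiently large ball. The solution satisfies $w_*-\zeta=F'(w_*)^*v$, and a bound $\|v\|\le\rho<1/L$ is known. For every L-stable Runge-Kutta method and every sequence of step sizes tending to infinity, the iterates converge to a limit with error $O(\varepsilon^{1/2})$. Neither the noise level $\varepsilon$ nor a stopping rule is used, and the condition $L\rho<1$ cannot be relaxed. If $\|v\|\le\rho/2$, the error is optimal for the individual nonlinear operator, up to a factor depending only on $L\rho$. For any Hölder source exponent $\nu>1/2$, a fixed number of runs gives the rate $O(\varepsilon^{2\nu/(2\nu+1)})$, provided that $\nu$ and a bound for the corresponding source element are known. An explicit variant reaches the accuracy $O(\varepsilon^{1/2})$ in $O(\varepsilon^{-1/2})$ steps.

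*Keywords:* Nonlinear ill-posed problems, Runge-Kutta methods, Duality, Source conditions, Order optimality

*AMS Classification:* 65J15, 65J20, 47J06, 47J25

## 1. Introduction

Let $F:\mathcal D(F)\subset X\to Y$ be a Fréchet differentiable map between real Hilbert spaces. A solution $w_*$ of the ill-posed equation

$$F(w)=g \tag{1}$$

is to be approximated from data $g^\varepsilon$ with

$$\|g^\varepsilon-g\|\le\varepsilon. \tag{2}$$

A Runge-Kutta (RK) method with matrix $A$ and weights $b$ defines the function $f(x)=b^T(I+xA)^{-1}\mathbf 1$. Böckmann and Pornsawad [4] applied such methods to the linearized asymptotic regularization [25] and obtained

$$w_{k+1}=w_k+\tau_k f(\tau_kS_k^*S_k)S_k^*\big(g^\varepsilon-F(w_k)\big),\qquad S_k=F'(w_k). \tag{3}$$

For linear problems see [23]. In [21], following Scherzer [24], they added the term $-\tau_k^{-1}(w_k-\zeta)$ with an a priori guess $\zeta$. Its purpose is to obtain rates from a Lipschitz condition

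$$\|F'(z)-F'(w)\|\le L\|z-w\| \tag{4}$$

and the source condition

$$w_*-\zeta=F'(w_*)^*v, \tag{5}$$

without the tangential cone condition. The rate $O(\varepsilon^{1/2})$ is stated in [21] for sublinearly growing steps and an a priori stopping rule, under closeness conditions and further inequalities for $\tau_k$. The attraction of implicit RK methods, however, lies in large steps, and these can overshoot the right stopping time [21, 23].

For Tikhonov regularization, (4), (5) and $L\|v\|<1$ give the rate $O(\varepsilon^{1/2})$ [8], but a global minimizer of a nonconvex functional is required. The iteratively regularized Gauss-Newton method [2, 3] and the method TIGRA [22] were analysed under stronger smallness conditions. Jin and Tautenhahn [12, Theorem 1] proved optimal Hölder rates for general Gauss-Newton methods under (4). They assume that $L\|v\|$ is sufficiently small, that consecutive regularization parameters have bounded ratio, and that the iteration is stopped by the discrepancy principle. Other results rest on a factorization of $F'$, see [14, 15] and, for an accelerated Landweber method, [10]. An iteration without a stopping rule is known when the problem is Hölder stable on a given convex subset of $X$ [16]. The set of all solutions allowed by (5) is in general not convex.

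In this paper the RK method is applied to the source element. Let $\mathcal P\subset Y$ be a closed convex set with $0\in\mathcal P$ and $\|p\|\le\rho$ on $\mathcal P$. For $\delta\ge0$ put

$$\psi(p)=\delta\|p\|\quad (p\in\mathcal P),\qquad \psi(p)=\infty\quad(p\notin\mathcal P). \tag{6}$$

The *standard choice* is $\mathcal P=\{p:\|p\|\le\rho\}$ and $\delta=0$. We start from the evolution

$$\dot p\in g^\varepsilon-F(w)-\partial\psi(p),\qquad w=\zeta+F'(w)^*p .$$

In step $k$ we linearize $F$ at $w_k$, keep the subgradient constant, and replace the second equation by

$$w=U_k(p):=w_k-\alpha_k(w_k-\zeta)+\alpha_kS_k^*p .$$

One RK step for the resulting linear differential equation gives, with $H_k=\tau_k\alpha_kS_kS_k^*$ and $p_0=0$,

$$\begin{aligned}
p_{k+1}&=p_k+\tau_kf(H_k)\big(g^\varepsilon-F(w_k)-S_k(U_k(p_k)-w_k)-n_k\big),\qquad n_k\in\partial\psi(p_{k+1}),\\
w_{k+1}&=U_k(p_{k+1}).
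\end{aligned} \tag{7}$$

Each step uses one value of $F$ and one derivative. For linear $F$, $w_0=\zeta$, $\alpha_k=1$ and $n_k=0$, the iteration reduces to (3).

Suppose that (4) holds on a sufficiently large ball and that $L\rho<1$. We prove the following.

- For L-stable methods, (7) converges for all data and all steps $\tau_k\to\infty$, however fast or irregularly they grow. The explicit Euler method converges to the same limit with speed $O(1/k)$ for suitable steps (Theorem 1).
- If (5) holds with $\|v\|\le\rho$, the limit for the standard choice has error $O(\varepsilon^{1/2})$ (Theorem 2). Thus there is no stopping time to overshoot.
- If $\|v\|\le\rho/2$, the worst-case error of the limit is equivalent to the modulus of continuity of the nonlinear problem at $w_*$ on the source set. Both are determined by the spectrum of $F'(w_*)F'(w_*)^*$ (Theorem 3). Optimality therefore holds for each operator $F$.
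- Under a known Hölder source condition with any exponent $\nu>1/2$, finitely many runs give the rate $O(\varepsilon^{2\nu/(2\nu+1)})$ (Theorem 4).

These results use a bound for the source element in place of the noise level, so they do not conflict with Bakushinskii's veto [1]. The method of [12], on the other hand, adapts to an unknown $\nu$ when $\varepsilon$ is known.

Several ingredients come from earlier work. Dual flows and multiplier methods for linear ill-posed problems are studied in [9, 13]. The convexity of a Lagrangian with a small multiplier is a classical idea, see [20]. For the standard choice our limit minimizes an exact penalty functional, and the rate $O(\varepsilon^{1/2})$ for such minimizers is known [5, 11]. Gauss-Newton steps with an unsquared residual are analysed in [19, 26]. The energy estimate and the accelerating steps follow the analysis of primal-dual methods [6, 7], and the explicit Euler case of (7) is a nonlinear version of the scheme in [17].

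Section 2 treats the convergence of the iteration and Section 3 the error of its limit. Section 4 contains two examples. The second shows that no method can succeed in general when $L\rho=1$.

## 2. Convergence Analysis

We write $B_r$ for the closed ball with centre $\zeta$ and radius $r$. Throughout the paper, $F$ is differentiable on a neighbourhood of $B_{2r}$, and there is $\kappa\in(0,1)$ such that for all $p\in\mathcal P$

$$\|(F'(z)-F'(w))^*p\|\le\kappa\|z-w\|,\qquad w,z\in B_{2r}, \tag{8}$$

$$\|F'(w)^*p\|\le r,\qquad w\in B_r. \tag{9}$$

For the standard choice, (8) is the Lipschitz condition (4) with $\kappa=L\rho$. Condition (9) follows from (8) if $\rho\|F'(\zeta)\|\le(1-\kappa)r$. In particular, if (4) holds on all of $X$, then $r$ can be taken as large as we wish, and the results below hold for every starting point.

By (8), the remainder $\mathcal R(z,w)=F(z)-F(w)-F'(w)(z-w)$ satisfies

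$$|\langle p,\mathcal R(z,w)\rangle|\le\frac\kappa2\|z-w\|^2,\qquad p\in\mathcal P,\quad w,z\in B_{2r}. \tag{10}$$

We first show that (1) becomes a monotone equation when the source element is taken as the unknown.

**Proposition 1.** *(i) For every $p\in\mathcal P$ there is exactly one $W(p)\in B_r$ with $W(p)=\zeta+F'(W(p))^*p$. The map $W$ is continuous, and for $p,v\in\mathcal P$*

$$\|W(p)-W(v)-F'(W(v))^*(p-v)\|\le\kappa\|W(p)-W(v)\|. \tag{11}$$

*(ii) For $p,v\in\mathcal P$ and $z\in B_r$,*

$$(1-\kappa)\|W(p)-z\|^2\le\langle p-v,F(W(p))-F(z)\rangle+\|z-\zeta-F'(z)^*v\|\,\|W(p)-z\|. \tag{12}$$

*(iii) For every $y\in Y$ there is $\hat p\in\mathcal P$ with*

$$y-F(W(\hat p))\in\partial\psi(\hat p). \tag{13}$$

*The element $\hat w(y):=W(\hat p)$ is uniquely determined, and*

$$(1-\kappa)\|\hat w(y)-\hat w(y')\|^2\le2\rho\|y-y'\|,\qquad y,y'\in Y. \tag{14}$$

*Part (iii) remains true if $\delta\|p\|$ in (6) is replaced by any continuous convex function on $Y$.*

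**Proof.** (i) By (8) and (9), the map $w\mapsto\zeta+F'(w)^*p$ is a contraction of $B_r$. The vector on the left of (11) equals $(F'(W(p))-F'(W(v)))^*p$, so (11) follows from (8). It implies $(1-\kappa)\|W(p)-W(v)\|\le\|F'(W(v))\|\,\|p-v\|$, and hence continuity.

(ii) Put $w=W(p)$, $e=w-z$ and $d=z-\zeta-F'(z)^*v$. Then

$$\begin{aligned}
\|e\|^2&=\langle p,F'(w)e\rangle-\langle v,F'(z)e\rangle-\langle d,e\rangle\\
&=\langle p-v,F(w)-F(z)\rangle+\langle p,\mathcal R(z,w)\rangle+\langle v,\mathcal R(w,z)\rangle-\langle d,e\rangle ,
\end{aligned}$$

and (10) gives (12).

(iii) The function

$$\Phi(p)=\sup_{w\in B_r}\Big(\langle p,F(w)\rangle-\tfrac12\|w-\zeta\|^2\Big)$$

is convex and lower semicontinuous. For $p\in\mathcal P$ the supremum is attained at $W(p)$, by (10). Since $\mathcal P$ is weakly compact, $\Phi-\langle y,\cdot\rangle+\psi$ has a minimizer $\hat p\in\mathcal P$.

Let $p\in\mathcal P$ and $p_t=\hat p+t(p-\hat p)$ with $0<t\le1$. Inserting $W(p_t)$ into the supremum for $\Phi(\hat p)$ gives $\Phi(p_t)-\Phi(\hat p)\le t\langle F(W(p_t)),p-\hat p\rangle$. Minimality and the convexity of $\psi$ now yield

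$$0\le\langle F(W(p_t))-y,p-\hat p\rangle+\psi(p)-\psi(\hat p).$$

Letting $t\to0$ proves (13).

If $\hat p$ and $\hat p'$ solve (13) for $y$ and $y'$, then (12) and the monotonicity of $\partial\psi$ give

$$(1-\kappa)\|W(\hat p)-W(\hat p')\|^2\le\langle\hat p-\hat p',y-y'\rangle.$$

This proves uniqueness and (14). □

From now on $\hat w=\hat w(g^\varepsilon)$, the element $\hat p$ is a corresponding solution of (13), and $\hat n=g^\varepsilon-F(\hat w)\in\partial\psi(\hat p)$. For the standard choice we have $\langle\hat p,\hat n\rangle=\rho\|\hat n\|$. Since $\hat w$ attains $\Phi(\hat p)$, it then minimizes $\rho\|F(w)-g^\varepsilon\|+\frac12\|w-\zeta\|^2$ on $B_r$.

We turn to the RK method, which is assumed to be consistent, i.e. $f(0)=1$. On an interval $J\ni0$ containing the spectra of all $H_k$, we require that $I+xA$ is invertible and that, for some $c\ge1$,

$$f(x)>0,\qquad\Big|1+x-\frac1{f(x)}\Big|\le c\sqrt x,\qquad x\in J. \tag{15}$$

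Every L-stable method for which $I+xA$ is invertible for $x\ge0$ satisfies (15) on $J=[0,\infty)$, see the Appendix. This invertibility is needed already to define (3), and we include it in the term L-stable. Table 1 lists some methods with $c=1$.

**Table 1:** Methods satisfying (15) with $c=1$.

| Method | $1+x-1/f(x)$ | $J$ |
|---|---|---|
| Explicit Euler (Landweber) | $x$ | $[0,1]$ |
| Implicit Euler (Levenberg-Marquardt) | $0$ | $[0,\infty)$ |
| Radau, two stages | $3x/(6+x)$ | $[0,\infty)$ |
| Radau, three stages | $2x(15-x)/(60+6x+x^2)$ | $[0,\infty)$ |
| Lobatto IIIC, two stages | $x/(2+x)$ | $[0,\infty)$ |

**Proposition 2.** *Let $w_0\in B_r$, $\tau_k>0$ and $0<\alpha_k\le1/(1+\kappa)$, and let (15) hold. For every $g^\varepsilon\in Y$ the iteration (7) is well defined, with $w_k\in B_r$ and $p_k\in\mathcal P$. The errors $e_k=w_k-\hat w$ and $q_k=p_k-\hat p$ satisfy*

$$\frac{\|e_{k+1}\|^2}{\alpha_k}+\frac{\|q_{k+1}\|^2}{\tau_k}\le\Big(\frac1{\alpha_k}-1+\kappa\Big)\|e_k\|^2+\frac{\|q_k\|^2+(c^2-1)\|p_{k+1}-p_k\|^2}{\tau_k}. \tag{16}$$

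**Proof.** Let $w_k\in B_r$. We omit the index $k$ in $\tau_k,\alpha_k,S_k,H_k$ and put $\ell(u)=F(w_k)+S(u-w_k)$. The operator $f(H)^{-1}$ is bounded, selfadjoint and coercive. The first line of (7) is the optimality condition for minimizing

$$\frac1{2\tau}\langle f(H)^{-1}(p-p_k),p-p_k\rangle-\langle g^\varepsilon-\ell(U_k(p_k)),p\rangle+\psi(p). \tag{17}$$

Hence $p_{k+1}\in\mathcal P$ exists and is unique. The point $w_{k+1}$ is a convex combination of $w_k$ and $\zeta+S^*p_{k+1}$, so it lies in $B_r$ by (9).

*Step 1: an auxiliary point.* The function $m(x)=(1+x-1/f(x))/x$ extends continuously to $x=0$, and $xm(x)^2\le c^2$ on $J$. Put

$$\Delta=p_{k+1}-p_k,\qquad h=\alpha S^*m(H)\Delta,\qquad\bar e=e_{k+1}-h.$$

Then

$$\frac{\|h\|^2}{\alpha}=\frac1\tau\langle Hm(H)^2\Delta,\Delta\rangle\le\frac{c^2}\tau\|\Delta\|^2. \tag{18}$$

We have $f(H)^{-1}\Delta=\Delta+H\Delta-\tau Sh$ and $H\Delta=\tau\big(\ell(w_{k+1})-\ell(U_k(p_k))\big)$. Therefore (7) reads

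$$\frac\Delta\tau=g^\varepsilon-\ell(w_{k+1}-h)-n_k=\hat n-n_k+\mathcal R(\hat w,w_k)-S\bar e. \tag{19}$$

Let $M=1/\alpha-1\ge\kappa$ and $a=(S-F'(\hat w))^*\hat p$. The second line of (7) and the identity $\hat w=\zeta+F'(\hat w)^*\hat p$ give

$$S^*q_{k+1}=\frac{e_{k+1}}\alpha-Me_k-a.$$

We take the inner product of (19) with $q_{k+1}$. Since $\langle\hat n-n_k,q_{k+1}\rangle\le0$, and by (10) applied to $p_{k+1}$, we obtain

$$\frac{\langle\Delta,q_{k+1}\rangle}\tau+\frac{\langle e_{k+1},\bar e\rangle}\alpha-M\langle e_k,\bar e\rangle\le\frac\kappa2\|e_k\|^2+\langle a,\bar e\rangle-\langle\hat p,\mathcal R(\hat w,w_k)\rangle. \tag{20}$$

*Step 2: the nonlinear terms.* We claim that for all $u\in X$

$$\langle a,u-\hat w\rangle-\langle\hat p,\mathcal R(\hat w,w_k)\rangle\le\frac\kappa2\big(\|u-\hat w\|^2+\|u-w_k\|^2\big). \tag{21}$$

For $u\in B_{2r}$ the left side equals $\langle\hat p,\mathcal R(u,\hat w)-\mathcal R(u,w_k)\rangle$, so (21) follows from (10). The right side minus the left side is a convex quadratic function of $u$. Its minimizer is $\frac12(w_k+\hat w)+a/(2\kappa)$, which lies in $B_{2r}$ because $\|a\|\le2\kappa r$. Hence (21) holds everywhere.

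*Step 3: conclusion.* Insert (21) with $u=\hat w+\bar e$ into (20), multiply by two, and express the inner products by norms. This gives

$$\begin{aligned}
&\frac{\|q_{k+1}\|^2-\|q_k\|^2+\|\Delta\|^2}\tau+\frac{\|e_{k+1}\|^2-\|h\|^2}\alpha\\
&\qquad+(1-\kappa)\|\bar e\|^2+(M-\kappa)\|\bar e-e_k\|^2\le(M+\kappa)\|e_k\|^2 .
\end{aligned}$$

The last two terms on the left are nonnegative, and (18) yields (16). □

For the standard choice, (17) is a trust-region subproblem, so $n_k$ is a nonnegative multiple of $p_{k+1}$. For the explicit Euler method it is solved by radial projection onto $\mathcal P$, and no linear system occurs.

**Theorem 1.** *Let $w_0\in B_r$ and $g^\varepsilon\in Y$ be arbitrary.*

*(i) Let the RK method be L-stable, $\alpha_k=1/(1+\kappa)$ and $\gamma=2\kappa/(1+\kappa)<1$. For all step sizes $\tau_k>0$,*

$$\|w_k-\hat w\|^2\le\gamma^k\|w_0-\hat w\|^2+4c^2\rho^2\sum_{j=0}^{k-1}\frac{\gamma^{k-1-j}}{\tau_j}. \tag{22}$$

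*In particular, $w_k\to\hat w$ whenever $\tau_k\to\infty$.*

*(ii) Let (15) hold with $c=1$. Choose $\Lambda_0>0$, put $\Lambda_{k+1}=\Lambda_k+(1-\kappa)\tau_k$ and $\alpha_k=\tau_k/\Lambda_{k+1}$, and assume $\alpha_k\le1/(1+\kappa)$. Then*

$$\|w_k-\hat w\|^2\le\frac{\Lambda_0\|w_0-\hat w\|^2+\rho^2}{\Lambda_k}. \tag{23}$$

*(iii) Let $\|F'(w)\|\le C_F$ on $B_r$ and $l_0\ge4/(1-\kappa)$. The explicit Euler method with*

$$\tau_k=\frac{(1-\kappa)(k+l_0)}{2C_F^2},\qquad\alpha_k=\frac2{(1-\kappa)(k+l_0+1)}$$

*satisfies $\|w_k-\hat w\|=O(1/k)$, uniformly in the data.*

**Proof.** (i) Both $\|q_k\|$ and $\|p_{k+1}-p_k\|$ are at most $2\rho$. Thus (16) gives $\|e_{k+1}\|^2\le\gamma\|e_k\|^2+4c^2\rho^2/\tau_k$, and (22) follows by induction. The sum in (22) tends to zero if $1/\tau_j\to0$.

(ii) Multiplying (16) by $\tau_k$ shows that $\Lambda_k\|e_k\|^2+\|q_k\|^2$ is nonincreasing. Moreover $\|q_0\|\le\rho$.

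(iii) We have $\|H_k\|\le1$ and $\alpha_k\le1/2$. The parameters are those of (ii) with

$$\Lambda_k=\frac{(1-\kappa)^2(k+l_0)(k+l_0-1)}{4C_F^2}.$$

So (23) gives the assertion. □

## 3. Convergence Rate Analysis

Theorem 1 controls $w_k-\hat w$ uniformly in the data, so it remains to estimate $\hat w-w_*$. In this section $w_*\in B_r$ solves (1), the data satisfy (2), and $K=F'(w_*)$. We write $E_\sigma$ for the spectral projection of $(K^*K)^{1/2}$ belonging to $[0,\sigma]$.

**Theorem 2.** *For every $v\in\mathcal P$,*

$$\|\hat w-w_*\|\le\frac{\|w_*-\zeta-K^*v\|}{1-\kappa}+\left(\frac{(\varepsilon+\delta)\|v\|+\rho\max\{\varepsilon-\delta,0\}}{1-\kappa}\right)^{1/2}. \tag{24}$$

*In particular, if $\delta=0$ and (5) holds with $v\in\mathcal P$, then*

$$\|\hat w-w_*\|\le\Big(\frac{2\rho\varepsilon}{1-\kappa}\Big)^{1/2}. \tag{25}$$

**Proof.** Put $e=\hat w-w_*$ and $d=\|w_*-\zeta-K^*v\|$. By (12),

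$$(1-\kappa)\|e\|^2+\langle\hat n,\hat p-v\rangle\le\varepsilon\|\hat p-v\|+d\|e\|. \tag{26}$$

Since $\hat n\in\partial\psi(\hat p)$, we have $\langle\hat n,\hat p-v\rangle\ge\delta(\|\hat p\|-\|v\|)$. Hence

$$(1-\kappa)\|e\|^2\le d\|e\|+(\varepsilon+\delta)\|v\|+(\varepsilon-\delta)\|\hat p\|,$$

which implies (24). □

In the situation of (25), take an L-stable method with geometrically growing steps. By (22), the error is $O(\varepsilon^{1/2})$ after $O(|\log\varepsilon|)$ steps and at all later steps. The explicit method of Theorem 1(iii) needs $O(\varepsilon^{-1/2})$ steps. For methods based on applications of the operator and its adjoint, this order cannot be improved even for linear problems [18].

The freedom in $\mathcal P$ and $\delta$ also covers solutions of low smoothness under range invariance, a condition discussed in [14]. Here the noise level is used, but there is still no stopping rule.

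**Corollary 1.** *Suppose that $F'(w)=F'(\zeta)Q(w)$ on $B_{2r}$, with bounded operators $Q(w)$ satisfying*

$$Q(\zeta)=I,\qquad\|Q(z)-Q(w)\|\le L_0\|z-w\|,\qquad L_0r\le\tfrac12 .$$

*Let $\|w_*-\zeta\|\le r/3$ and $w_*-\zeta\in\mathcal N(K)^\perp$. For $0<\varepsilon\le1$ choose*

$$\delta=\varepsilon,\qquad\mathcal P=\{p:\ \|F'(\zeta)^*p\|\le2r/3,\ \|p\|\le r/\varepsilon\}.$$

*Then (8) and (9) hold with $\kappa=1/3$, and $\hat w\to w_*$ as $\varepsilon\to0$. If $w_*-\zeta=(K^*K)^\nu u$ with $0<\nu\le1/2$, the error is $O(\varepsilon^{2\nu/(2\nu+1)})$.*

**Proof.** Conditions (8) and (9) follow from $F'(w)^*p=Q(w)^*F'(\zeta)^*p$ and from $\|Q(w)\|\le3/2$ on $B_r$.

For $\sigma\ge\varepsilon$ let $v_\sigma$ be the solution of minimal norm of $K^*v_\sigma=(I-E_\sigma)(w_*-\zeta)$. Then $\|v_\sigma\|\le r/(3\sigma)$. Since $\|Q(w_*)^{-1}\|\le2$, we also have $\|F'(\zeta)^*v_\sigma\|\le2r/3$. So $v_\sigma\in\mathcal P$, and (24) gives

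$$\|\hat w-w_*\|\le\tfrac32\|E_\sigma(w_*-\zeta)\|+(3\varepsilon\|v_\sigma\|)^{1/2}.$$

The choice $\sigma=\varepsilon^{1/2}$ proves convergence. Under the source condition we have $\|E_\sigma(w_*-\zeta)\|\le\sigma^{2\nu}\|u\|$ and $\|v_\sigma\|\le\sigma^{2\nu-1}\|u\|$, and we take $\sigma=\varepsilon^{1/(2\nu+1)}$. □

A rate for a nonlinear problem is usually called optimal if it is optimal for linear problems. The next theorem gives a lower bound for the given operator $F$ itself. Define the source set and its modulus of continuity at $w_*$ by

$$\mathcal M=\{w\in B_r:\ w-\zeta=F'(w)^*p\ \text{ for some }\|p\|\le\rho\},$$

$$\omega(\varepsilon)=\sup\{\|w-w_*\|:\ w\in\mathcal M,\ \|F(w)-g\|\le\varepsilon\}.$$

The data $g$ are admissible for $w_*$ and for every $w$ in this supremum. Hence every reconstruction method, even one that knows $\varepsilon$, has worst-case error at least $\omega(\varepsilon)/2$ on these elements.

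Let $\Sigma$ be the set of positive points in the spectrum of $(KK^*)^{1/2}$, and put

$$\Omega(\varepsilon)=\sup_{\sigma\in\Sigma}\min\{\rho\sigma,\varepsilon/\sigma\},$$

with $\Omega=0$ if $\Sigma$ is empty.

**Theorem 3.** *Take the standard choice and let (5) hold with $\|v\|\le\rho/2$. Then for all $\varepsilon>0$*

$$\frac{\Omega(\varepsilon)}{21}\le\omega(\varepsilon)\le\sup_{\|g^\varepsilon-g\|\le\varepsilon}\|\hat w(g^\varepsilon)-w_*\|\le\frac{10\,\Omega(\varepsilon)}{(1-\kappa)^2}. \tag{27}$$

**Proof.** For $w\in\mathcal M$ we have $\hat w(F(w))=w$ by (13). This gives the middle inequality.

*Upper bound.* Put $e=\hat w-w_*$ and $q=\hat p-v$. Then $\|q\|\le3\rho/2$ and $\langle\hat n,q\rangle\ge\rho\|\hat n\|/2$. So (26) gives

$$\|\hat n\|+\frac{2(1-\kappa)}\rho\|e\|^2\le3\varepsilon .$$

By (10), $\|\mathcal R(\hat w,w_*)\|\le\kappa\|e\|^2/(2\rho)$. Consequently

$$\|Ke\|\le\varepsilon+\|\hat n\|+\frac{\kappa}{2\rho}\|e\|^2\le\frac{4\varepsilon}{1-\kappa}.$$

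Let $\sigma_0=(\varepsilon/\rho)^{1/2}$ and $E=E_{\sigma_0}$. A point $\sigma\in\Sigma$ satisfies $\sigma\le\Omega/\rho$ if $\sigma\le\sigma_0$, and $1/\sigma\le\Omega/\varepsilon$ otherwise. Therefore

$$\|EK^*q\|\le\tfrac32\Omega,\qquad\|(I-E)e\|\le\frac\Omega\varepsilon\|Ke\|\le\frac{4\Omega}{1-\kappa}.$$

By (11) we have $\|e-K^*q\|\le\kappa\|e\|$, and so $\|K^*q\|\le2\|e\|$. It follows that

$$(1-\kappa)\|e\|^2\le\langle K^*q,e\rangle=\langle EK^*q,e\rangle+\langle K^*q,(I-E)e\rangle\le\Big(\frac32+\frac8{1-\kappa}\Big)\Omega\|e\|.$$

This proves the last inequality in (27).

*Lower bound.* Fix $\sigma\in\Sigma$ and put $t=\min\{\rho/3,\varepsilon/\sigma^2\}$. Choose $y$ with $\|y\|=t$ in the spectral subspace of $(KK^*)^{1/2}$ for $[\sigma/2,2\sigma]$. Apply Proposition 1(iii) to the data $g$ and the convex function $p\mapsto\frac12\sigma^2\|p-v-y\|^2$. We obtain $p=v+q\in\mathcal P$, $w=W(p)$ and a normal vector $n$ to $\mathcal P$ at $p$ with

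$$g-F(w)=\sigma^2(q-y)+n .$$

By (12), $\langle F(w)-g,q\rangle\ge0$, and also $\langle n,q\rangle\ge0$. Hence $\langle y-q,q\rangle\ge0$, which means

$$\|q\|^2+\|y-q\|^2\le t^2.$$

Thus $\|p\|<\rho$ and $n=0$. We conclude that $w\in\mathcal M$ and $\|F(w)-g\|\le\sigma^2t\le\varepsilon$.

Now put $e=w-w_*$. Taking the inner product of $F(w)-g=\sigma^2(y-q)$ with $y$ gives

$$\sigma^2t^2=\sigma^2\langle q,y\rangle+\langle e,K^*y\rangle+\langle\mathcal R(w,w_*),y\rangle .$$

By the choice of $y$ and by (11),

$$|\langle q,y\rangle|\le\frac{2t}\sigma\|K^*q\|\le\frac{4t}\sigma\|e\|,\qquad\|K^*y\|\le2\sigma t.$$

Since $y\in\mathcal P$, (10) applies to the last term, and we obtain $\sigma^2t^2\le6\sigma t\|e\|+\frac12\|e\|^2$. Therefore

$$\|e\|\ge\frac{\sigma t}7\ge\frac1{21}\min\{\rho\sigma,\varepsilon/\sigma\}.$$

Taking the supremum over $\sigma\in\Sigma$ completes the proof. □

We finally consider smoother solutions. Let $\nu>1/2$ and $\mu=\nu-1/2$, and assume

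$$w_*-\zeta=K^*v,\qquad v=(KK^*)^\mu u,\qquad\|v\|\le\rho,\quad\|u\|\le\bar\rho. \tag{28}$$

By polar decomposition, this is the Hölder condition that $w_*-\zeta$ lies in the range of $(K^*K)^\nu$. No smallness of $\bar\rho$ is required. Since $K$ is unknown, we use the derivative at an approximation $\tilde w\in B_r$ and set

$$\mathcal P(\tilde w)=\{p:\|p\|\le\rho\}\cap\{(F'(\tilde w)F'(\tilde w)^*)^\mu y:\ \|y\|\le2\bar\rho\}.$$

This set is closed and convex. It inherits (8) and (9) from the ball of radius $\rho$, so Theorem 1 applies to it.

**Theorem 4.** *Let (8) and (9) hold for all $\|p\|\le\rho$, and assume (28). Put*

$$\beta=2\nu\quad(1/2<\nu\le1),\qquad\beta=\min\Big\{\nu,\frac{2\nu}{2\nu-1}\Big\}\quad(\nu>1),$$

*so that $1<\beta\le2\nu$. For every $\tilde w\in B_r$, the limit $\hat w$ belonging to $\mathcal P(\tilde w)$ and $\delta=0$ satisfies*

$$\|\hat w-w_*\|\le C\big(\varepsilon^{2\nu/(2\nu+1)}+\|\tilde w-w_*\|^\beta\big), \tag{29}$$

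*where $C$ depends only on $\nu,\rho,\bar\rho,\kappa,r$ and $\|K\|$.*

*Let $\hat w^{(0)}$ be the limit for the standard choice, and let $\hat w^{(j)}$ be the limit for $\mathcal P(\hat w^{(j-1)})$ and $\delta=0$. If $\beta^j\ge2$, then*

$$\|\hat w^{(j)}-w_*\|=O\big(\varepsilon^{2\nu/(2\nu+1)}\big)\qquad(\varepsilon\to0). \tag{30}$$

**Proof.** Put $S=F'(\tilde w)$ and $h=\|S-K\|$. By (8), $h\le(\kappa/\rho)\|\tilde w-w_*\|\le2r/\rho$.

*Step 1: approximation of $v$.* We construct $\tilde v\in\mathcal P(\tilde w)$ with

$$d:=\|K^*(v-\tilde v)\|\le Ch^\beta. \tag{31}$$

If $h=0$, take $\tilde v=v$. Otherwise let $\Pi$ be the spectral projection of $(SS^*)^{1/2}$ for $[0,\sigma]$. We choose $\sigma>0$ such that

$$\|(SS^*)^{-\mu}(I-\Pi)v\|\le2\bar\rho,\qquad\|\Pi v\|\le2\bar\rho\,\sigma^{2\mu}. \tag{32}$$

If $\mu\le1/2$, take $\sigma=h$. We have $KK^*\le B:=2SS^*+2h^2I$. The Löwner-Heinz inequality gives $(KK^*)^{2\mu}\le B^{2\mu}$, and hence $\|B^{-\mu}v\|\le\bar\rho$. Now (32) follows, because $B\le4SS^*$ on the range of $I-\Pi$ and $B\le4h^2I$ on the range of $\Pi$.

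If $\mu>1/2$, then (34) in the Appendix gives

$$\|(KK^*)^\mu-(SS^*)^\mu\|\le C_1h^{\min\{\mu,1\}}=:\sigma^{2\mu}.$$

Thus $\|v-(SS^*)^\mu u\|\le\bar\rho\,\sigma^{2\mu}$, and (32) follows again.

Put $\tilde v=(I-\Pi)v$. Then $\|\tilde v\|\le\rho$, so $\tilde v\in\mathcal P(\tilde w)$ by (32). Moreover

$$d\le(\sigma+h)\|\Pi v\|\le2\bar\rho(\sigma+h)\sigma^{2\mu}.$$

In the cases $\mu\le1/2$, $1/2<\mu\le1$ and $\mu>1$, the right side is bounded by a multiple of $h^{2\nu}$, $h^\nu$ and $h^{2\nu/(2\nu-1)}$, respectively. This proves (31).

*Step 2: the error.* Put $e=\hat w-w_*$ and $q=\hat p-\tilde v$. From (26) we get

$$(1-\kappa)\|e\|^2\le\varepsilon\|q\|+d\|e\|. \tag{33}$$

Inequality (11) for the ball of radius $\rho$ gives $\|K^*(\hat p-v)\|\le2\|e\|$. Hence

$$\|S^*q\|\le2\|e\|+d+h\|q\|.$$

Since $q=(SS^*)^\mu y$ with $\|y\|\le4\bar\rho$, the interpolation inequality yields

$$\|q\|\le(4\bar\rho)^{1/(2\nu)}\|S^*q\|^{1-1/(2\nu)}.$$

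If $h\|q\|\ge\|e\|+d$, these two estimates give $\|q\|\le Ch^{2\nu-1}$. Otherwise they give $\|q\|\le C(\|e\|+d)^{1-1/(2\nu)}$. In both cases

$$\|q\|\le C\big(\|e\|+d+h^{2\nu}\big)^{1-1/(2\nu)}.$$

So either $(1-\kappa)\|e\|\le2(d+h^{2\nu})$, or (33) implies $\|e\|^2\le C\varepsilon\|e\|^{1-1/(2\nu)}$. Together with (31), this proves (29).

*Step 3: repeated runs.* Let $\varepsilon\le1$. By (25), (29) and induction,

$$\|\hat w^{(j)}-w_*\|\le C_j\,\varepsilon^{\min\{\beta^j/2,\ 2\nu/(2\nu+1)\}},$$

which gives (30). □

Since (29) holds for every $\tilde w\in B_r$, each limit may be replaced by a sufficiently late iterate.

## 4. Examples

We verify the assumptions analytically for two operators.

**Example 1.** The test problem of [21] is $F(w)=\exp(Tw)$ on $L^2[0,1]$, with solution $w_*(t)=t(1-t)$. Here $T$ is the Green operator of $-d^2/ds^2$ with Dirichlet conditions. It satisfies

$$\|T\|=\pi^{-2},\qquad\|Th\|_\infty\le\|h\|/\sqrt{48},\qquad F'(w)^*p=T(F(w)p).$$

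Take $\zeta=0$ and $r=1$. On $B_2$, condition (4) holds with

$$L=\frac{e^{2/\sqrt{48}}}{\sqrt{48}\,\pi^2}<0.02,$$

and $\|F'(w)\|<1/4$ on $B_1$. Thus the standard choice with $\rho=4$ satisfies (8) and (9) with $\kappa=0.08$. Since $w_*=T(2)$, condition (5) holds with $v=2/F(w_*)$, and $\|v\|\le2=\rho/2$.

For the Levenberg-Marquardt and Radau methods of Table 1, any $w_0\in B_1$ and any step sizes, (22) and (25) give

$$\|w_k-w_*\|\le\Big(4\cdot0.15^k+64\sum_{j=0}^{k-1}\frac{0.15^{\,k-1-j}}{\tau_j}\Big)^{1/2}+3\sqrt\varepsilon\qquad\text{for all }k.$$

The singular values of $K$ are comparable to $n^{-2}$. By Theorem 3, the order $\sqrt\varepsilon$ is therefore optimal on $\mathcal M$ for this operator.

**Example 2.** Let $F(w)=w*w$ be the autoconvolution on the real space $L^2(\mathbb R/\mathbb Z)$. Then (4) holds everywhere with $L=2$. Suppose that no Fourier coefficient $c_n(w_*)$ vanishes.

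Changing the sign of $c_{\pm n}(w_*)$ produces solutions $z_n\to w_*$ of (1) with $F'(w_*)(z_n-w_*)\ne0$. So the tangential cone condition fails in every neighbourhood of $w_*$.

The element $F'(w)^*p$ has the coefficients $2\overline{c_n(w)}c_n(p)$. Hence (5) holds with $L\|v\|<1$ exactly when

$$\sum_{n\in\mathbb Z}\Big|1-\frac{c_n(\zeta)}{c_n(w_*)}\Big|^2<1 .$$

In this case Theorems 1 and 2 apply to every starting point, for any $\rho>0$ with $\|v\|\le\rho<1/2$.

Now let $\zeta$ have mean zero. For every constant $t>0$, the two functions $\zeta\pm t$ have the same image under $F$. Both satisfy (5) with $v\equiv1/2$, for which $L\|v\|=1$. Thus, when $L\rho=1$, no method can recover all elements of the source set, even from exact data.

## 5. Conclusions

Under a Lipschitz condition with $L\rho<1$, a nonlinear ill-posed equation becomes monotone when it is written in terms of the source element. RK-type steps for this unknown converge for all data, and L-stable methods admit any step sizes tending to infinity. On the source set the limit has error $O(\varepsilon^{1/2})$ without a stopping rule or a noise level. For $\|v\|\le\rho/2$, the nonlinear problem on this set has the stability prescribed by the spectrum of its linearization, and the limit attains it up to a constant. Finitely many runs give all higher Hölder rates.

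The method needs an a priori bound for the source element, and for $\nu>1/2$ also the exponent. Each implicit step requires the solution of a constrained quadratic problem. Unrestricted steps are not covered for methods that are not L-stable, such as the trapezoidal rule, and no numerical experiments have been carried out.

## 6. Appendix

*Condition (15).* The stability function $R$ of an RK method satisfies $R(-x)=1-xf(x)$. For a consistent L-stable method, the maximum principle gives $|R(-x)|<1$ for $x>0$. Hence $f>0$ on $[0,\infty)$. Since $R$ is rational and vanishes at infinity, the function

$$1+x-\frac1{f(x)}=1-\frac{xR(-x)}{1-R(-x)}$$

is bounded on $[0,\infty)$. It is also $O(x)$ as $x\to0$. This proves (15).

The value $c=1$ in Table 1 follows from the inequality of arithmetic and geometric means. For the three-stage Radau method one uses $30\sqrt x\le60+6x$ and $2x^{3/2}\le x+x^2$.

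*Powers of operators.* Let $B$ and $D$ be bounded, selfadjoint and nonnegative. The Löwner-Heinz inequality states that $B\le D$ implies $B^\theta\le D^\theta$ for $0<\theta\le1$. We also used the known estimate

$$\|B^\mu-D^\mu\|\le C\|B-D\|^{\min\{\mu,1\}},\qquad\mu>0, \tag{34}$$

where $C$ depends on $\mu$ and on a bound for $\|B\|$ and $\|D\|$. We recall its proof.

For $\mu\le1$ and $t=\|B-D\|$ we have $B^\mu\le(D+tI)^\mu\le D^\mu+t^\mu I$, and the same holds with $B$ and $D$ exchanged.

For $\mu=1+\theta$ with $0<\theta<1$, use

$$B^\mu=\frac{\sin\pi\theta}\pi\int_0^\infty B^2(B+tI)^{-1}\,t^{\theta-1}\,dt .$$

The difference $B^2(B+tI)^{-1}-D^2(D+tI)^{-1}$ equals

$$B(B+tI)^{-1}(B-D)+t(B+tI)^{-1}(B-D)D(D+tI)^{-1}.$$

Its norm is at most $\min\{2,(\|B\|+\|D\|)/t\}\,\|B-D\|$, and integration gives (34). The remaining exponents follow by multiplication with integer powers.

## 7. References

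[1] A.B. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput Math Math Phys*, 24(4):181–182, 1984.

[2] A.B. Bakushinskii. The problem of the convergence of the iteratively regularized Gauss-Newton method. *Comput Math Math Phys*, 32:1353–1359, 1992.

[3] B. Blaschke, A. Neubauer, and O. Scherzer. On convergence rates for the iteratively regularized Gauss-Newton method. *IMA J Numer Anal*, 17(3):421–436, 1997.

[4] C. Böckmann and P. Pornsawad. Iterative Runge-Kutta-type methods for nonlinear ill-posed problems. *Inverse Probl*, 24(2), 2008.

[5] M. Burger and S. Osher. Convergence rates of convex variational regularization. *Inverse Probl*, 20:1411–1421, 2004.

[6] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J Math Imaging Vis*, 40:120–145, 2011.

[7] C. Clason, S. Mazurenko, and T. Valkonen. Acceleration and global convergence of a first-order primal-dual method for nonconvex problems. *SIAM J Optim*, 29:933–963, 2019.

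[8] H.W. Engl, K. Kunisch, and A. Neubauer. Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. *Inverse Probl*, 5:523–540, 1989.

[9] K. Frick and M. Grasmair. Regularization of linear ill-posed problems by the augmented Lagrangian method and variational inequalities. arXiv:1204.0771, 2012.

[10] J. Gao, X. Lu, and L. Tian. Anderson-accelerated Landweber iteration with regularization guarantees for nonlinear ill-posed problems. arXiv:2611.33677, 2026.

[11] B. Hofmann, B. Kaltenbacher, C. Pöschl, and O. Scherzer. A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. *Inverse Probl*, 23:987–1010, 2007.

[12] Q. Jin and U. Tautenhahn. On the discrepancy principle for some Newton type methods for solving nonlinear inverse problems. *Numer Math*, 111(4):509–558, 2009.

[13] Q. Jin and W. Wang. Dual gradient flow for solving linear ill-posed problems in Banach spaces. arXiv:2209.05682, 2022.

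[14] B. Kaltenbacher. Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance. arXiv:2209.12596, 2022.

[15] B. Kaltenbacher. Convergence rates under a range invariance condition with application to electrical impedance tomography. arXiv:2403.18704, 2024.

[16] M.Yu. Kokurin. Stable gradient projection method for nonlinear conditionally well-posed inverse problems. *J Inverse Ill-Posed Probl*, 24:323–332, 2016.

[17] I. Loris and C. Verhoeven. On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty. *Inverse Probl*, 27:125007, 2011.

[18] A.S. Nemirovsky. Information-based complexity of linear operator equations. *J Complexity*, 8:153–175, 1992.

[19] Yu. Nesterov. Modified Gauss-Newton scheme with worst case guarantees for global performance. *Optim Methods Softw*, 22:469–483, 2007.

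[20] B.T. Polyak. Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Anal*, 9:159–168, 2001.

[21] P. Pornsawad and C. Böckmann. Modified iterative Runge-Kutta-type methods for nonlinear ill-posed problems. *Preprints des Instituts für Mathematik der Universität Potsdam*, 3(7), 2014.

[22] R. Ramlau. TIGRA – an iterative algorithm for regularizing nonlinear ill-posed problems. *Inverse Probl*, 19:433–465, 2003.

[23] A. Rieder. Runge-Kutta integrators yield optimal regularization schemes. *Inverse Probl*, 21:453–471, 2005.

[24] O. Scherzer. A modified Landweber iteration for solving parameter estimation problems. *Appl Math Optim*, 38(1):45–68, 1998.

[25] U. Tautenhahn. On the asymptotical regularization of nonlinear ill-posed problems. *Inverse Probl*, 10(6):1405–1418, 1994.

[26] N. Yudin and A. Gasnikov. Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.
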